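# The Cost–Leakage Tradeoff of Sequential Random Sampling PIR with Large Colluding Servers in Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential random sampling DNA private information retrieval (SRS DNA PIR), a user retrieves a uniformly chosen file by sampling from DNA pools, and takes extra samples to hide its identity. Wang, Silberstein, and Yaakobi left open the optimal tradeoff between download cost and mutual-information leakage when the files are partitioned among $m$ colluding servers of size $\alpha>2$. We give an explicit curve that determines this tradeoff, for all $m$ and $\alpha$, up to $1+\frac12\ln\alpha$ queries and $(1+\frac12\ln\alpha)/\alpha$ nats. The curve is therefore the exact limit for large servers. For fixed $m$ and a fixed ratio of cost to $\alpha$ greater than one, we also find the second-order term. The same method gives bounds for unequal servers and for partial collusion. Finally, we show that for each $m\ge2$ the earlier optimization bound is not tight once $\alpha$ is large.

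## I. Introduction

A DNA storage system keeps its data in unordered pools of synthetic strands [1]. Reading a pool is commonly modeled as uniform sampling with replacement, and the number of samples measures the sequencing effort [2]. A pool can hold a very large number of distinct strands, so large pools are the case of main interest.

Private information retrieval (PIR) [3] hides which file a user wants. Its weakly private version [4] permits some leakage in exchange for a smaller download. Wang *et al.* [5] introduced SRS DNA PIR, in which a single server can only return random samples. Other work treats coded data replicated on non-colluding servers [7], and two servers with access through primers [8].

The closest work is that of Wang, Silberstein, and Yaakobi [6], where $n=m\alpha$ files are partitioned among $m$ colluding servers of size $\alpha$. Let $L_{m,\alpha}(E)$ be the least leakage at download cost $E$. They bound it from below by an optimization problem with about $m\alpha^{m+1}$ variables, and they attain this bound for $\alpha=2$. For general $\alpha$, they run a single-server scheme on a random subset of the servers. They leave open the tradeoff for $\alpha>2$, the tightness of their bound, unequal sizes, and partial collusion.

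In this paper, we solve the problem for large servers. For real $m\ge1$, define $\Lambda_m:(1,\infty)\to(0,\infty)$ through a parameter $\theta>0$ by

$$
(x,\Lambda_m(x))=\begin{cases}
\big(1+\ln(1+\tfrac1\theta),\ \ \ln m+\ln(1+\theta)\big), & \theta\ge1,\\[2pt]
\big(\tfrac1\theta+\ln(1+\theta),\ \ \ln(m\theta)+1-\theta+\ln(1+\theta)\big), & \tfrac1m\le\theta\le1,\\[2pt]
\big(m-m\ln(m\theta)+\ln(1+\theta),\ \ (m-1)\theta+\ln(1+\theta)\big), & \theta\le\tfrac1m.
\end{cases}\tag{1}
$$

Let $\Gamma_\alpha=\ln(\alpha!\,e^\alpha/\alpha^\alpha)\le1+\frac12\ln\alpha$ and $\varepsilon=\Gamma_\alpha/\alpha$. We prove that, for all positive integers $m,\alpha$ and all $x>1$,

$$
\Lambda_m(x+\varepsilon)-\varepsilon\ \le\ L_{m,\alpha}(\alpha x)\ \le\ \Lambda_m(x).\tag{2}
$$

For $\alpha=10^6$, the two sides are less than $8$ queries and $8\cdot10^{-6}$ nats apart, for any number of servers. For fixed $m$ and $x$, the left side is exact up to $O(1/\alpha)$.

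We also show that a fully colluding system with unequal servers lies between the curves of its smallest and largest server, up to a similar error. For equal servers of which any $c$ may collude, we give bounds that differ by $\alpha+\Gamma_\alpha$ queries and $c\varepsilon/m$ nats.

These results measure how far [6] can be improved. When $\alpha\to\infty$, $E/\alpha\to\infty$, and $E\le n$, the best guarantee from its subset schemes exceeds the optimal leakage by $0.146\ldots$ nats in the limit. This corresponds to about $15.7\%$ more queries. Its optimization bound is not tight for any fixed $m\ge2$ and large $\alpha$.

Our scheme steers the servers' posterior distribution on the desired file. It uses the belief splitting of Aumann and Maschler [9] (see also [10]), and one of its steps is the pairwise rounding of [11], [12]. Bounding all splittings by a convex function of the belief is likewise standard in [9], [10]. Our contribution is an explicit such function for this problem, together with a scheme that matches it. A related tradeoff between delay and the secrecy of a goal is studied in [13], in a different model. We know [5] only through its descriptions in [6], [7], and we claim no novelty for the single-server curve $\Lambda_1$.

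Section II gives the model and the auxiliary functions. Sections III and IV contain the lower bound and the construction, and Section V combines them. Section VI compares the results with [6], and Section VII concludes.

## II. System Model and Background

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $0\ln0=0$.

### A. Schemes and Coalitions

A set $\mathcal X$ of $n$ files is partitioned into servers $\mathcal X_1,\dots,\mathcal X_m$ of sizes $\alpha_1,\dots,\alpha_m$. A query to server $j$ returns a fresh uniform sample from $\mathcal X_j$. The desired file $X$ is uniform on $\mathcal X$.

**Definition 1** (Scheme [6]). An SRS DNA PIR scheme repeatedly selects a server to query, or stops, using $X$, the past responses, and private randomness. Its response sequence $R$ must contain $X$ almost surely and have finite expected length. Its *download cost* is $\mathbb E|R|$, and its *leakage* is $I(X;R)$.

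**Definition 2** (Coalition). For nonempty $T\subseteq[m]$, let $R^T$ be the subsequence of $R$ returned by the servers in $T$. Put

$$E^T=\mathbb E|R^T|,\qquad L^T=I(X;R^T),\qquad \rho=\frac1n\sum_{j\in T}\alpha_j .$$

A *$T$-procedure* is defined like a scheme, except that it queries only servers in $T$ and has to obtain $X$ only when $X$ is stored there. Let $\ell_T(E)$ be the infimum of $L^T$ over $T$-procedures with $E^T\le E$.

When all sizes equal $\alpha$, we write $L_{m,\alpha}=\ell_{[m]}$. This agrees with [6], where the cost is exactly $E$, because appending independent dummy queries does not increase the leakage. The following results are needed only in Section VI.

**Theorem 1** ([6, Lemma 4 and Theorem 3]). *Let all servers have size $\alpha$.*

1. *A single-server scheme with cost $E'$ and leakage $L'$ yields, for each $s\in[m]$, an $s$-subset scheme with cost $sE'$ and leakage $L'+\ln(m/s)$.*
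2. *Let $g(k)=\sum_{i=0}^{k-1}\alpha/(\alpha-i)$. Let $\underline L_{m,\alpha}(E)$ be the minimum of $\ln n-H(J,K\mid\mathbf D)$ subject to the following conditions: $K$ is uniform on $[\alpha]$ and independent of $J\in[m]$; the vector $\mathbf D\in\{0,\dots,\alpha\}^m$ has its nonzero entries first; $K\le D_J$; and $\mathbb E\sum_i g(D_i)\le E$. Then $L_{m,\alpha}(E)\ge\underline L_{m,\alpha}(E)$.*

Lemma 1 lets us replace the cost constraint by a price $\lambda$ per query.

**Lemma 1.** *The function $\ell_T$ is convex. At every $E>\sum_{j\in T}\alpha_j^2/n$, it has a subgradient $-\lambda\le0$, and*

$$\ell_T(E)+\lambda E\le L^T+\lambda E^T$$

*for every $T$-procedure. If $\lambda=0$, then $\ell_T(E)=0$.*

*Proof.* Mixing two procedures with a coin independent of $X$ averages their costs and at most averages their leakages, as in [6, Lemma 5]. Hence $\ell_T$ is convex, and it is nonincreasing by definition. It is finite at $\sum_{j\in T}\alpha_j^2/n$, which is the cost of querying only the server of $X$ until $X$ appears. So a subgradient exists, and the claimed inequality follows from the subgradient inequality at $E^T$. For the last claim, take the procedure that collects all files of $T$. ∎

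### B. Auxiliary Functions

For an integer $r\ge1$, let

$$\gamma_r=r\int_0^{1/r}\ln\frac1{1-z}\,dz=\sum_{k\ge1}\frac{r^{-k}}{k(k+1)}\le\frac1{2r}+\frac1{2r^2}.\tag{3}$$

Since $\gamma_r=\ln r-\int_{r-1}^r\ln z\,dz$, we have $\sum_{r=1}^\alpha\gamma_r=\Gamma_\alpha$.

Let $\kappa(z)=\ln z+1/z-1$, which has its minimum $0$ at $z=1$. Write $\kappa=\kappa_++\kappa_-$, where $\kappa_+(z)=\kappa(\max\{z,1\})$ is nondecreasing and $\kappa_-(z)=\kappa(\min\{z,1\})$ is nonincreasing. For $\mu>0$, put

$$W(\mu)=2+\ln\mu+\int_0^1\kappa_+(z/\mu)\,dz=\begin{cases}\mu(2-\ln\mu),&\mu\le1,\\ 2+\ln\mu,&\mu\ge1.\end{cases}\tag{4}$$

For $\theta>0$ and $q=\theta/(1+\theta)$, define the continuous functions

$$f_\theta(v)=\begin{cases}\theta+\ln(1-v),&0\le v\le q,\\ \kappa_-(v/\theta),&q\le v\le1,\end{cases}\qquad \Delta_\theta(v)=\int_0^vf_\theta(u)\,du.\tag{5}$$

**Lemma 2.** *The following properties hold.*

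- *(a) $f_\theta(v)$ is nonincreasing in $v$ and nondecreasing in $\theta$, and $0\le f_\theta\le\theta$.*
- *(b) $f_\theta(v)-\ln(1-v)$ is nondecreasing on $[0,1)$ and constant on $[0,q]$.*
- *(c) $f_\theta(v)\le\kappa_-(v/\theta)$ for $v>0$, with equality for $v\ge q$.*
- *(d) $f_\theta(v-u)\le f_\theta(v)+\theta\ln\frac v{v-u}$ for $0\le u<v$.*

*Proof.* Let $h(v)=\kappa_-(v/\theta)-\ln(1-v)$ on $(0,1)$. For $v<\min\{\theta,1\}$,

$$h'(v)=\frac{(1+\theta)v-\theta}{v^2(1-v)},$$

and $h'(v)>0$ for $\theta\le v<1$. Thus $h$ decreases to $h(q)=\theta$ and then increases. It follows that

$$f_\theta(v)-\ln(1-v)=\min_{v\le u<1}h(u).$$

This proves (b), (c), and the monotonicity in $\theta$.

Next, $-vf_\theta'(v)$ equals $v/(1-v)$ for $v<q$ and $\max\{\theta/v-1,0\}$ for $v>q$. Both values lie in $[0,\theta]$. Together with $f_\theta(0)=\theta$ and $f_\theta(1)\ge0$, this proves (d) and the rest of (a). ∎

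Let $\Phi_m(\theta)=W(m\theta)+\Delta_\theta(1)$. For $z>0$, let

$$\Omega(z)=\max_{\mu>0}\{W(\mu)-\mu z\}=\begin{cases}1-\ln z,&z\le1,\\ e^{1-z},&z\ge1.\end{cases}$$

**Lemma 3.** *Let $m\ge1$ be real. The function $\Lambda_m$ is well defined and convex. Its derivative is $-\theta$, with $\theta$ as in (1), and is locally Lipschitz. For $x>1$,*

$$\Lambda_m(x)=\max_{\theta>0}\{\Phi_m(\theta)-\theta x\},\tag{6}$$

$$\Omega(x/m)\le\Lambda_m(x)\le\Omega(x/m)+\frac1{2(x-1)^2}.\tag{7}$$

*Proof.* The pieces of (1) agree at $\theta=1/m$ and $\theta=1$. On each piece, $dx/d\theta<0$ and $d\Lambda_m/d\theta=-\theta\,dx/d\theta$. As $\theta$ increases, $x$ runs from $\infty$ to $1$. This proves the first claims.

Integrating (5) gives

$$\Delta_\theta(1)=\begin{cases}(1+\theta)\ln(1+\theta)-\theta,&\theta\le1,\\ \theta-2+(1+\theta)\ln(1+1/\theta),&\theta\ge1.\end{cases}$$

Substitution shows that $\Lambda_m(x)+\theta x=\Phi_m(\theta)$ along (1). So (6) expresses $\Lambda_m$ as the maximum of its tangents.

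The derivative of $\Delta_\theta(1)$ in $\theta$ is at most $\theta$, so $0\le\Delta_\theta(1)\le\theta^2/2$. Each piece of (1) satisfies $x-1\le1/\theta$. Hence (7) follows from (6). ∎

## III. A Lower Bound on the Cost–Leakage Tradeoff

Fix a coalition $T$, and a scheme or $T$-procedure. Write $R^T=(Y_1,\dots,Y_\tau)$. A *transcript* is a sequence

$$(A_1,Y_1,\dots,A_\tau,Y_\tau,A_{\tau+1}).$$

Here the *announcement* $A_t$ is a discrete random variable, available to the user before the $t$-th query to $T$, that specifies the server of that query. The last announcement specifies that there are no more queries. Announcements serve only the analysis. If they contain nothing else, the transcript is called *minimal*, and it is equivalent to $R^T$.

A file is *open* if it is stored in $T$ and has not yet been returned. All other files are *closed*. Let $\pi$ be the posterior distribution of $X$ given the transcript so far. An announcement replaces $\pi$ by a random distribution with conditional mean $\pi$. A response is a fresh sample, so it leaves $\pi$ unchanged, although it may close a file.

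A transcript is *symmetric* if the open files of any one server always have equal posterior probabilities.

**Lemma 4.** *Every scheme can be replaced by one with the same $E^T$, no larger $L^T$, and a symmetric minimal transcript.*

*Proof.* Draw a uniform permutation $\sigma$ of $\mathcal X$ that preserves each server. Run the given scheme with desired file $\sigma(X)$, and pass each response through $\sigma$ before handing it to the scheme.

Given $\sigma$, the pair $(\sigma(X),\sigma(R^T))$ has the original law. So the cost is unchanged, and the new leakage is at most $I(X;R^T\mid\sigma)$, which is the original leakage. The new law of $(X,R^T)$ is invariant under permutations that preserve the servers. Exchanging two open files of one server fixes the transcript so far, so their posterior probabilities are equal. ∎

Consider a symmetric transcript. For $j\in T$, let $r_j$ be the number of open files of server $j$, let $w_j$ be their total posterior probability, and let $v=\sum_{j\in T}w_j$.

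At the $t$-th query, let $j$ be the queried server. We write $w,r,v$ for the values of $w_j,r_j,v$ just after $A_t$. Put $p=w/r$ if the response is an open file, and $p=0$ otherwise. For a quantity $\xi_t$ determined by the transcript up to $Y_t$, define

$$\langle\xi\rangle=\mathbb E\sum_{t\le\tau:\ p_t>0}p_t\,\xi_t .$$

Given the transcript up to $Y_t$, the number $p_t$ is the probability that $X$ first appears at query $t$. So $\langle\xi\rangle$ is the expectation of $\xi$ at that query, counted as zero when $X$ is stored outside $T$.

Each server's sample sequence can be drawn in advance. The rank of $X$ in its server's order of first appearances is then uniform, as in [6, Lemma 2]. Hence, for every function $h$,

$$\langle h(j,r)\rangle=\frac1n\sum_{j\in T}\sum_{r=1}^{\alpha_j}h(j,r).\tag{8}$$

Fix a price $\lambda>0$ and put $\theta_j=\lambda\alpha_j$. Both the lower bound and the construction are analyzed through the potential

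$$V=\sum_{y\text{ closed}}\pi(y)\ln(n\pi(y))+\Delta_\theta(v)+\sum_{j\in T}\int_0^{w_j}\kappa_+(u/\theta_j)\,du.\tag{9}$$

The parameter $\theta\in\{\theta_j:j\in T\}$ is a function of the transcript so far. It may change at announcements but not at responses, and $\theta^0$ denotes its initial value.

Let $G$ be the expected sum of the changes of $V$ at announcements. At a query with $p>0$, let

$$\delta=\kappa(w/\theta_j)-\gamma_r-\frac1p\int_0^p\Big[\kappa_+\Big(\frac{w-u}{\theta_j}\Big)+f_\theta(v-u)\Big]du.\tag{10}$$

By (3), the average of $\ln\frac w{w-u}$ over $u\in[0,p]$ is $\gamma_r$.

**Lemma 5.** *If $\bar L$ is the mutual information between $X$ and a symmetric transcript, then*

$$\bar L+\lambda E^T\ \ge\ \rho W(n\lambda)+\Delta_{\theta^0}(\rho)+G+\langle\delta\rangle.\tag{11}$$

*Equality holds if $w>0$ at every query.*

*Proof.* The potential is bounded and $\mathbb E\tau<\infty$, so we may sum its expected changes.

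Initially, $\pi$ is uniform and $w_j=\alpha_j/n$. By (4), the initial potential is

$$V_0=\rho\big(W(n\lambda)-2-\ln(n\lambda)\big)+\Delta_{\theta^0}(\rho).$$

After the last announcement, recovery forces $v=0$. Then $V=\sum_y\pi(y)\ln(n\pi(y))$, whose expectation is $\bar L$.

A response with $p=0$ does not change $V$. A response with $p>0$ changes it by $p\ln(np)$ minus the integral in (10). Therefore,

$$\bar L=V_0+G+\big\langle\ln(np)-\kappa(w/\theta_j)+\gamma_r+\delta\big\rangle .$$

Given the transcript up to $A_t$, the mean of $p_t$ is $w/\alpha_j$. Thus $\langle\alpha_j/w\rangle$ is the expected number of queries with $w>0$. This gives $\lambda E^T\ge\langle\theta_j/w\rangle$, with equality in the stated case.

Finally, $p=w/r$ gives

$$\ln(np)-\kappa(w/\theta_j)+\theta_j/w=1+\ln(n\lambda)+\ln(\alpha_j/r),$$

and (8) gives $\langle1\rangle=\rho$ and $\langle\ln(\alpha_j/r)+\gamma_r\rangle=\rho$. Adding the expressions for $\bar L$ and $\lambda E^T$ proves (11). ∎

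**Theorem 2.** *Let $\lambda>0$ and $\theta=\lambda\min_{j\in T}\alpha_j$. Every scheme satisfies*

$$L^T+\lambda E^T\ \ge\ \rho W(n\lambda)+\Delta_\theta(\rho)-\frac{1+\theta}n\sum_{j\in T}\Gamma_{\alpha_j}.$$

*Proof.* By Lemma 4, we may assume that the minimal transcript is symmetric. We apply Lemma 5 to it, with $\theta$ constant, so that $\bar L=L^T$. Rewrite (9) as

$$V=\sum_{y\text{ closed}}\pi(y)\ln\frac{n\pi(y)}{1-v}+\Big[(1-v)\ln(1-v)+\Delta_\theta(v)\Big]+\sum_{j\in T}\int_0^{w_j}\kappa_+(u/\theta_j)\,du.\tag{12}$$

For a fixed set of open files, $v$ and the $w_j$ are linear in $\pi$. The first term of (12) is convex in $\pi$ because $a\ln(a/b)$ is jointly convex. The second is convex by Lemma 2(b). The third is convex because $\kappa_+$ is nondecreasing. Jensen's inequality at each announcement gives $G\ge0$.

Now consider a query with $p>0$. Since $v\ge w$ and $\theta\le\theta_j$, Lemma 2(c),(d) gives, for $0\le u<p$,

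$$f_\theta(v-u)\le\kappa_-(v/\theta)+\theta\ln\frac v{v-u}\le\kappa_-(w/\theta_j)+\theta\ln\frac w{w-u}.$$

Also, $\kappa_+((w-u)/\theta_j)\le\kappa_+(w/\theta_j)$. Substituting both bounds into (10) gives $\delta\ge-(1+\theta)\gamma_r$. By (8), $\langle\gamma_r\rangle=\frac1n\sum_{j\in T}\Gamma_{\alpha_j}$, which completes the proof. ∎

## IV. A Construction for Servers of Any Size

To match Theorem 2, the user should move the posterior only along segments on which $V$ is affine, and should query only where $\delta\le0$.

The user maintains a vector $\mathbf w=(w_j)_{j\in T}$, which will be shown to equal the vector of Section III. Put $v=\sum_{j\in T}w_j$ and $w_0=1-v$. The *class* of a file is $j$ if it is an open file of server $j$, and $0$ if it is closed.

Suppose that $\mathbf w=\beta\mathbf w'+(1-\beta)\mathbf w''$ with $0<\beta<1$, where both vectors are nonnegative and have sum at most $1$. To *split* $\mathbf w$ into these vectors, a user whose file has class $k$ moves to $\mathbf w'$ with probability $\beta w'_k/w_k$, and to $\mathbf w''$ otherwise. Let $\mathbf e_j$ denote the $j$-th unit vector.

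**Construction 1.** Fix $T$ and $\lambda>0$. Put $\theta_j=\lambda\alpha_j$ and $q_j=\theta_j/(1+\theta_j)$, and start with $w_j=\alpha_j/n$. Repeatedly perform the first applicable step below. All indices range over $T$, and ties go to the smallest indices.

1. If $v=0$, stop.
2. If some $j$ satisfies $w_j\ge\theta_j$ or $w_j=v\ge q_j$, query server $j$. If the response is one of its $r_j$ open files, replace $w_j$ by $w_j(1-1/r_j)$.
3. If two entries $w_i,w_j$ are positive, split $\mathbf w$ into the endpoints of the segment
$$\{\mathbf w+z(\mathbf e_i-\mathbf e_j):\ 0\le w_i+z\le\theta_i,\ \ 0\le w_j-z\le\theta_j\}.$$
4. Otherwise $\mathbf w=w_j\mathbf e_j$ with $0<w_j<q_j$. Split $\mathbf w$ into $q_j\mathbf e_j$ and $\mathbf 0$.

**Example 1.** Take two servers of size $4$, with $T=\{1,2\}$ and $\lambda=1/8$, so that $\theta_1=\theta_2=1/2$. One query to each server takes $\mathbf w$ from $(\frac12,\frac12)$ to $(\frac38,\frac38)$. Step 3 then splits $\mathbf w$ into $(\frac12,\frac14)$ and $(\frac14,\frac12)$.

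The first outcome leads to a query to server 1. It is chosen with probability $2/3$ if $X$ is open on server 1, with probability $1/3$ if $X$ is open on server 2, and with probability $1/2$ if the user already has $X$. On average, a user who is still searching also chooses it with probability $1/2$. So this step does not change the posterior probability that $X$ has been found.

**Lemma 6.** *Construction 1 is a $T$-procedure. If each announcement includes the outcomes of the splits since the previous response, the transcript is symmetric and $w_k$ is the posterior probability of class $k$. A split preserves the ratios of posterior probabilities within each class.*

*Proof.* We argue by induction over splits and responses. The claims about the posterior hold initially. Whenever they hold, the class of $X$ has $w_k>0$ almost surely, so the split probabilities are defined.

In a split, $w_k=0$ implies $w_k'=w_k''=0$. The outcome $\mathbf w'$ therefore has probability $\sum_k\beta w'_k=\beta$. By Bayes' rule, it multiplies the posterior of every file of class $k$ by $w'_k/w_k$. The same holds for $\mathbf w''$. A response that closes a file moves probability $w_j/r_j$ from class $j$ to class $0$, as in Step 2. This completes the induction.

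Step 3 either sets an entry to zero or makes Step 2 applicable. Step 4 is followed by a query or by stopping. So there are at most $|T|$ consecutive splits.

Every queried server has $w_j>0$, and hence has an open file. The number of queries is thus at most the number needed to collect all files of $T$, which has finite mean. At termination $v=0$, so $X$ is closed almost surely. ∎

**Theorem 3.** *Let $\theta^0=\lambda\max_{j\in T}\alpha_j$. Construction 1 satisfies*

$$L^T+\lambda E^T\ \le\ \rho W(n\lambda)+\Delta_{\theta^0}(\rho).$$

*Proof.* Use the transcript of Lemma 6. Then $L^T\le\bar L$, and (11) holds with equality. Take

$$\theta=\max\{\theta_j:w_j>0\},$$

recomputed at the start of each announcement and after each split, and left unchanged if $v=0$. We show that $G\le0$ and $\delta\le0$.

Zero entries of $\mathbf w$ stay zero, so $\theta$ never increases. By Lemma 2(a), recomputing it does not increase $V$.

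For fixed $\theta$, a split preserves the conditional mean of each term of (12):

- By Lemma 6, the first term is a fixed multiple of $1-v$ along the split.
- The second term is unchanged in Step 3, which preserves $v$. In Step 4 we have $\theta=\theta_j$, and this term is affine on $[0,q_j]$ by Lemma 2(b).
- The third term is unchanged, because every entry $w_j$ that moves stays in $[0,\theta_j]$.

Hence $G\le0$.

At a query, there are two cases. If $w\ge\theta_j$, then $\kappa_-(w/\theta_j)=0$. Otherwise $w=v\ge q_j$ and $\theta=\theta_j$, so $\kappa_-(w/\theta_j)=f_\theta(v)$ by Lemma 2(c). In both cases, Lemma 2(a) gives

$$\kappa_-(w/\theta_j)\le f_\theta(v-u)\qquad(0\le u\le p).$$

Since $z\kappa_+'(z)\le1$, we also have

$$\kappa_+(w/\theta_j)-\kappa_+\Big(\frac{w-u}{\theta_j}\Big)\le\ln\frac w{w-u}.$$

Adding these inequalities and averaging over $u\in[0,p]$ gives $\delta\le0$. ∎

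For equal sizes and fixed $\theta$, the construction also attains the error term of Theorem 2 up to $O(1/\alpha)$.

**Lemma 7.** *Let $T=[m]$, let all sizes equal $\alpha$, and let $\lambda=\theta/\alpha$. With $C(\theta)=(1+\theta)(\theta+e^{1+1/\theta})$, Construction 1 satisfies*

$$L^T+\lambda E^T\le\Phi_m(\theta)-(1+\theta)\frac{\Gamma_\alpha}\alpha+\frac{C(\theta)}\alpha .$$

*Proof.* Put $\delta'=\delta+(1+\theta)\gamma_r$ and $q=\theta/(1+\theta)$. By (8) and the proof of Theorem 3, it suffices to show that $\langle\delta'\rangle\le C(\theta)/\alpha$. Call a query *early* if it precedes the first use of Step 4, and *late* otherwise.

Before the first use of Step 4, only responses change $v$. So the early values of $p$ sum to at most $1$. Every query has $w\ge q$. If an early query closes one of $r$ open files of a server, the files closed on that server so far therefore give

$$1\ge q\sum_{i=r}^\alpha\frac1i\ge q\ln\frac\alpha r .$$

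Since $\delta\le0$ and $\gamma_r\le1/r$, such a query has $\delta'\le(1+\theta)e^{1/q}/\alpha$. The early queries contribute at most this amount to $\langle\delta'\rangle$.

Every late query has $w=v=q<\theta$. Substituting (5) into (10), with $u=qz$, gives

$$\delta=-\gamma_r-r\int_0^{1/r}\ln(1+\theta z)\,dz\le-\gamma_r-\frac\theta{2r}+\frac{\theta^2}{6r^2}.$$

By (3), $\delta'\le(\theta/2+\theta^2/6)/r^2$. By (8), $\langle r^{-2}\rangle\le2/\alpha$. So the late queries contribute at most $\theta(1+\theta)/\alpha$. ∎

## V. The Resulting Tradeoffs

### A. Full Collusion

**Theorem 4.** *Let $a$ and $b$ be the smallest and largest server sizes, and let $\varepsilon=\frac1n\sum_j\Gamma_{\alpha_j}$. For every $E>b$,*

$$\Lambda_{n/a}(E/a+\varepsilon)-\varepsilon\ \le\ \ell_{[m]}(E)\ \le\ \Lambda_{n/b}(E/b).$$

*In particular,*

$$-2\varepsilon\ \le\ \ell_{[m]}(E)-\Omega(E/n)\ \le\ \frac{b^2}{2(E-b)^2}.\tag{13}$$

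*Proof.* Theorem 2 with $T=[m]$ and $\lambda=\theta/a$ gives

$$\ell_{[m]}(E)\ge\Phi_{n/a}(\theta)-\theta(E/a+\varepsilon)-\varepsilon .$$

Maximizing over $\theta$ by (6) proves the lower bound.

For the upper bound, note that $E>b\ge\sum_j\alpha_j^2/n$, and take $\lambda$ from Lemma 1. The case $\lambda=0$ is immediate. Otherwise, Theorem 3 and (6) give

$$\ell_{[m]}(E)\le\Phi_{n/b}(\lambda b)-\lambda E\le\Lambda_{n/b}(E/b).$$

Finally, (13) follows from (7). For its left side, $-z\Omega'(z)\le1$ and $a\le E$ imply $\Omega((E+a\varepsilon)/n)\ge\Omega(E/n)-\varepsilon$. ∎

Thus, when all servers are large and $E/b$ is large, the optimal leakage depends on the partition only through a small additive term. For equal sizes we obtain the main result.

**Theorem 5.** *The bounds (2) hold for all positive integers $m,\alpha$ and all $x>1$. If $m$ and $x>1$ are fixed, and $\theta$ is the parameter of $x$ in (1), then as $\alpha\to\infty$,*

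$$L_{m,\alpha}(\alpha x)=\Lambda_m(x)-(1+\theta)\frac{\ln\alpha}{2\alpha}+O\Big(\frac1\alpha\Big).$$

*Proof.* Theorem 4 with $a=b=\alpha$ gives (2). Hence the convex functions $x\mapsto L_{m,\alpha}(\alpha x)$ converge pointwise on $(1,\infty)$ to $\Lambda_m$.

Let $-\theta_\alpha$ be a subgradient of this function at the given $x$. It lies between the left and right difference quotients, and $\Lambda_m$ is differentiable, so $\theta_\alpha\to\theta>0$. In particular, $C(\theta_\alpha)=O(1)$. Lemmas 1 and 7, followed by (6), give

$$L_{m,\alpha}(\alpha x)\le\Phi_m(\theta_\alpha)-\theta_\alpha(x+\varepsilon)-\varepsilon+O(1/\alpha)\le\Lambda_m(x+\varepsilon)-\varepsilon+O(1/\alpha).$$

This matches the left side of (2). By Lemma 3, $\Lambda_m(x+\varepsilon)=\Lambda_m(x)-\theta\varepsilon+O(\varepsilon^2)$. By Stirling's formula, $\varepsilon=\frac{\ln\alpha}{2\alpha}+O(1/\alpha)$. ∎

### B. Partial Collusion

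A coalition $T$ observes only $R^T$, and not when other servers are queried. This is the convention used for individual servers in [7].

Suppose first that the coalitions partition $[m]$ and all servers have size $\alpha$. Run Construction 1 on each coalition in turn, each with its own price. The resulting scheme satisfies Theorem 3 for all coalitions at once. By Theorem 2, each value $L^T+\lambda E^T$ is then within $\rho(1+\lambda\alpha)\Gamma_\alpha/\alpha$ of its optimum.

For overlapping coalitions, let $L^{(c)}_{m,\alpha}(E)$ be the infimum of $\max_{|T|=c}L^T$ over schemes of cost at most $E$.

**Theorem 6.** *Let all servers have size $\alpha$. For every $c\in[m]$ and $E>\alpha$,*

$$\Omega\Big(\frac{E+\Gamma_\alpha}n\Big)-\frac{\Gamma_\alpha}\alpha\ \le\ \frac mc\,L^{(c)}_{m,\alpha}(E)\ \le\ \Omega\Big(\frac{E-\alpha}n\Big).$$

*Proof.* By averaging, some coalition $T$ of size $c$ has $E^T\le cE/m$. Theorem 2 and $\Delta_\theta\ge0$ give

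$$\frac mcL^T\ge W(n\lambda)-\lambda(E+\Gamma_\alpha)-\frac{\Gamma_\alpha}\alpha .$$

Maximizing over $\lambda$ proves the lower bound.

For the upper bound, apply Lemma 1 to $T=\{j\}$ at cost $E/m>\alpha/m$. If $\lambda>0$, then $\Delta_{\lambda\alpha}(1/m)\le\lambda\alpha/m$ by Lemma 2(a), and Theorem 3 gives

$$m\,\ell_{\{j\}}(E/m)\le W(n\lambda)-\lambda(E-\alpha)\le\Omega\Big(\frac{E-\alpha}n\Big).$$

If $\lambda=0$, the left side is zero and the final bound still holds.

Run a nearly optimal $\{j\}$-procedure for each $j$, in a fixed order and with independent randomness. The total cost is at most $E$. The sequences $R^{\{j\}}$ are independent given $X$, so $L^T\le\sum_{j\in T}L^{\{j\}}$ for every $T$. ∎

## VI. Comparison with Earlier Bounds and Schemes

In this section, all servers have size $\alpha$ and all collude.

### A. Subset Schemes

Let $L^{\rm sub}_{m,\alpha}(E)$ be the infimum of the leakage, at cost at most $E$, over the convex hull of the pairs in Theorem 1(1). This is the best guarantee that the subset and mixing lemmas of [6] give from any single-server schemes. Let $\zeta=2.1461\ldots$ be the positive root of $\zeta=1+\ln(1+\zeta)$.

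**Corollary 1.** *If $\alpha\to\infty$, $E/\alpha\to\infty$, and $E\le n$, then*

$$L_{m,\alpha}(E)=\ln\frac nE+1+o(1),\qquad L^{\rm sub}_{m,\alpha}(E)=\ln\frac nE+\zeta-1+o(1).$$

*Proof.* The first formula follows from (13).

By (1), $\Lambda_1(x)=-\ln(1-e^{1-x})$. Differentiation shows that $\Lambda_1(x)+\ln x$ has its minimum $\zeta-1$ at $x=\zeta$. A single-server scheme has cost $\alpha x$ with $x\ge1$. By Theorem 2 and (6), its leakage is at least

$$\Lambda_1(x+\varepsilon)-\varepsilon\ge\zeta-1-\ln x-2\varepsilon .$$

Hence a subset scheme of cost $E$ leaks at least $\ln(n/E)+\zeta-1-2\varepsilon$. This bound is convex and decreasing in $E$, so it also bounds $L^{\rm sub}_{m,\alpha}(E)$.

Conversely, take $s=\lfloor E/(\zeta\alpha)\rfloor$. By (2), there is a single-server scheme with cost at most $\zeta\alpha$ and leakage at most $\Lambda_1(\zeta)+o(1)$. Its $s$-subset scheme attains the claimed value. ∎

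At equal leakage in this range, the gap corresponds to a cost factor of $e^{\zeta-2}=1.157\ldots$. In contrast, for $1<x\le1+\ln2$ we have $\Lambda_m(x)=\ln m+\Lambda_1(x)$. There, querying only the server of $X$ is asymptotically optimal.

Table I shows that the gap is already visible with four servers. Its first row is the limit $-\ln(1-e^{-x/m})$ of the explicit bound in [6, Theorem 2].

**Table I.** Leakage in nats for $m=4$ and $\alpha\to\infty$, at $x=s(1+\ln3)$ for $s=1,2,3,4$.

| $x=E/\alpha$ | 2.10 | 4.20 | 6.30 | 8.39 |
|---|---|---|---|---|
| Explicit lower bound of [6] | 0.90 | 0.43 | 0.23 | 0.13 |
| Optimum $\Lambda_4(x)$ | 1.77 | 0.98 | 0.57 | 0.34 |
| Best $s$-subset scheme | 1.79 | 1.10 | 0.69 | 0.41 |

### B. The Optimization Bound

The problem in Theorem 1(2) allows all of $\mathbf D$ to depend on the rank $K$ of the desired file. An actual user learns $K$ only while sampling. For large servers, this difference changes the optimal value.

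**Corollary 2.** *For each $m\ge2$ and all sufficiently large $\alpha$, there is a cost $E\ge\alpha$ with*

$$L_{m,\alpha}(E)>\underline L_{m,\alpha}(E)+0.004 .$$

*Proof.* We build a feasible point from an exponentially tilted test channel, as in rate–distortion theory [14]. Let $J$ be uniform on $[m]$, and let $Z$ be an independent exponential variable of mean $1$. Put

$$P=\Pr\big(Z\le\tfrac12\ln2\big)=1-1/\sqrt2,\qquad \eta=(4P-1)/3\in(0,1).$$

Define a law $Q$ on vectors $\mathbf t\in[0,\infty)^m$ as follows. With probability $1-\eta$, one uniformly chosen entry equals $\ln2$ plus an exponential variable of mean $1$. With probability $\eta$, two distinct uniformly chosen entries equal $\frac12\ln2$. All other entries are zero.

Write $|\mathbf t|=\sum_it_i$. Given $(J,Z)=(j,z)$, draw $\mathbf t$ with density $e^{-|\mathbf t|}\mathbf 1\{t_j\ge z\}/M(z)$ relative to $Q$. The normalizing constant is

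$$M(z)=\frac{e^{-2\max\{z,\ln2\}}}m\Big(1-\eta+4\eta\,\mathbf 1\{z\le\tfrac12\ln2\}\Big).$$

Mutual information is at most the mean divergence of the channel from $Q$. Since $\mathbb E\max\{Z,\ln2\}=\ln2+\frac12$ and $\Phi_m(1)=\ln m+2\ln2+1$,

$$
\begin{aligned}
I(J,Z;\mathbf t)+\mathbb E|\mathbf t|&\le-\mathbb E\ln M(Z)\\
&=\Phi_m(1)-P\ln(4P)-(1-P)\ln\frac{4(1-P)}3\\
&<\Phi_m(1)-0.0047 .
\end{aligned}
$$

Set $K=\lceil\alpha(1-e^{-Z})\rceil$ and $D_i=\max\{1,\lceil\alpha(1-e^{-t_i})\rceil\}$. Then $(J,K,\mathbf D)$ is feasible in Theorem 1(2) for

$$E=\mathbb E\sum_ig(D_i)\ge\mathbb E\,g(K)=\alpha .$$

Its objective value is $I(J,K;\mathbf D)\le I(J,Z;\mathbf t)$. Since $\alpha-D_i+1\ge\max\{1,\alpha e^{-t_i}\}$,

$$\frac{g(D_i)}\alpha\le\ln\frac\alpha{\alpha-D_i+1}+\frac1{\alpha-D_i+1}\le t_i+\min\{1,e^{t_i}/\alpha\}.$$

Dominated convergence gives $E/\alpha\le\mathbb E|\mathbf t|+o(1)$. Therefore,

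$$\underline L_{m,\alpha}(E)+E/\alpha\le\Phi_m(1)-0.0047+o(1).$$

On the other hand, Theorem 2 with $\lambda=1/\alpha$ gives $L_{m,\alpha}(E)+E/\alpha\ge\Phi_m(1)-2\varepsilon$. The claim follows because $\varepsilon\to0$. ∎

## VII. Conclusion and Extensions

For any number of colluding servers of equal size, the optimal tradeoff converges to the curve (1) as the servers grow. The error bound is explicit, and it is sharp to second order when $m$ and $E/\alpha>1$ are fixed. The same potential and construction also give the bounds for unequal servers and partial collusion.

We do not obtain an exact formula at finite $\alpha$. For small $\alpha$, the bounds in (2) are far apart, and they do not replace the exact result of [6] for $\alpha=2$. Closing the gaps in Theorems 4 and 6, for a fixed number of unequal servers or for overlapping coalitions, is left open.

## AI Statement

This paper, including its proofs, was written by Claude (Anthropic). The numerical values were evaluated from the displayed formulas without software.

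## References

[1] G. M. Church, Y. Gao, and S. Kosuri, "Next-generation digital information storage in DNA," *Science*, vol. 337, p. 1628, 2012.

[2] D. Bar-Lev, O. Sabary, R. Gabrys, and E. Yaakobi, "Cover your bases: How to minimize the sequencing coverage in DNA storage systems," in *Proc. IEEE ISIT*, 2023.

[3] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, no. 6, 1998.

[4] H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, "The capacity of single-server weakly-private information retrieval," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, 2021.

[5] C. Wang *et al.*, the 2026 paper introducing single-server SRS DNA PIR, cited as reference [26] of [6].

[6] C. Wang, N. Silberstein, and E. Yaakobi, "Sequential random sampling PIR with multiple colluding servers in DNA-based data storage," arXiv:2610.10211.

[7] C. Wang, N. Silberstein, and E. Yaakobi, "Random sampling PIR for coded DNA storage," arXiv:2612.43928.

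[8] G. Erdoğan, D. Bar-Lev, R. Bitar, A. Wachter-Zeh, and Z. Yakhini, "Private information retrieval for large-scale DNA-based data storage," arXiv:2606.14557.

[9] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[10] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *Amer. Econ. Rev.*, vol. 101, no. 6, 2011.

[11] J.-C. Deville and Y. Tillé, "Unequal probability sampling without replacement through a splitting method," *Biometrika*, vol. 85, no. 1, 1998.

[12] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," in *Proc. IEEE FOCS*, 2001.

[13] J. N. Tsitsiklis and K. Xu, "Delay-predictability trade-offs in reaching a secret goal," *Oper. Res.*, vol. 66, no. 2, 2018.

[14] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, no. 4, 1972.
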